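# On-Policy Concurrent Reinforcement Learning without a Greedy Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax-SARSA is known to converge in zero-sum Markov games if, in the limit, the opponent plays greedily against the learner's own table. We remove this assumption and leave the algorithm unchanged. Against an arbitrary opponent, we give a necessary and sufficient condition for convergence, and show that a suitably tuned learner earns at least its minimax value even when its table does not converge. For the learning rates $1/(1+\eta(n-1))$, this payoff guarantee holds in all games with discount factor $\gamma$ if and only if $\eta\le 1-\gamma$. In particular, the usual rate $1/n$ can be exploited forever. We also prove that two minimax-SARSA learners with private tables converge with probability 1 for every discount factor. Each needs a regularity condition on its own learning rates, but no relation between the two schedules is required.

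## 1 Introduction

A learner in a competitive domain cannot choose how its opponent behaves. This does not trouble the off-policy minimax-Q algorithm [Littman1994], which converges as long as every joint action keeps being tried [Szepesvári and Littman1999]. Its on-policy counterpart, minimax-SARSA, backs up the value of the joint action actually played, so the opponent's behavior enters the table. Banerjee, Sen and Peng (2004, Theorem 1), building on [Singh *et al.*2000], proved that minimax-SARSA converges provided the opponent is greedy in the limit. Here greedy means greedy with respect to the *learner's* table. The learner cannot enforce this, and it is not automatic even when the opponent runs minimax-SARSA with a table of its own.

The later work known to us leaves this hypothesis in place or studies other algorithms. The finite-sample analysis of minimax SARSA in [Zou *et al.*2019] derives both players' policies from one parameter vector. Private estimates with unequal learning rates have been studied for best-response dynamics, under bounds on the discount factor. Sayin and Cetiner (2022) require $\gamma$ to be at most a product of limiting ratios of the players' rates, and Arslantas *et al.* (2023) require $\gamma<d/2$ for one such ratio $d\le1$. Finite-time payoff guarantees against arbitrary opponents are known for algorithms designed with optimistic bonuses [Xie *et al.*2020, Tian *et al.*2021, Liu *et al.*2026].

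In this paper we keep the algorithm and the exploration assumption of [Banerjee *et al.*2004], and drop the greedy opponent.

- Theorem 1 determines the asymptotic error against any opponent up to a factor $1/(1-\gamma)$. It contains the earlier theorem as a special case.
- Theorem 2 shows that the learner secures its minimax value against any opponent if its rates decay slowly enough. Theorem 4 shows that the threshold on the rates is exact.
- Theorem 3 proves convergence in self-play for every $\gamma<1$. The agents may learn on different time scales, and table entries may be visited with arbitrarily unequal frequencies.

Section 2 gives the definitions. Section 3 treats arbitrary opponents and Section 4 treats self-play. Section 5 presents two domains that show why conditions on the rates are needed, and Section 6 concludes.

## 2 Multiagent Q-learning

**Definition 1** *A zero-sum Markov game has finitely many states $s$, finitely many actions $a$ for agent 1 and $o$ for agent 2 at each state, transition probabilities $P(s'|s,a,o)$, bounded random rewards with means $R(s,a,o)$, and a discount factor $\gamma\in(0,1)$. Rewards are paid by agent 2 to agent 1.*

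Let $X$ be the set of triples $x=(s,a,o)$. For a table $Q$ on $X$, write $Q(s)$ for the matrix $Q(s,\cdot,\cdot)$ and $\|Q\|$ for the max-norm. Let $\operatorname{val}$ denote the value of a matrix game in which the row player maximizes. The minimax values are the unique solution [Shapley1953] of

$$Q^*(x)=R(x)+\gamma\sum_{s'}P(s'|x)V^*(s'),\qquad V^*(s)=\operatorname{val}Q^*(s).\tag{1}$$

Since $\operatorname{val}$ is monotone and commutes with adding constants,

$$\min_x(Q-Q^*)(x)\le \operatorname{val}Q(s)-V^*(s)\le\max_x(Q-Q^*)(x).\tag{2}$$

Let $\mathcal F_t$ be the history up to and including $x_t=(s_t,a_t,o_t)$, and let $\mathcal F_t^+$ also include the reward $r_t$ and the next state $s_{t+1}$. Given $\mathcal F_t^+$, the actions $a_{t+1}$ and $o_{t+1}$ are drawn independently from mixed strategies $\pi_t$ and $\sigma_t$. These may depend on the whole history. Starting from any fixed table $Q_0$, minimax-SARSA changes only the entry $x_t$ at time $t$:

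$$Q_{t+1}(x_t)=(1-\alpha_t)Q_t(x_t)+\alpha_t\,[r_t+\gamma Q_t(x_{t+1})].\tag{3}$$

The rate $\alpha_t\in[0,1]$ is $\mathcal F_t$-measurable. With $\alpha_t(x)=\alpha_t\mathbf 1\{x_t=x\}$, we assume throughout that with probability 1 (w.p.1)

$$\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty\qquad\text{for all }x.\tag{4}$$

If $|r_t|\le r_{\max}$, induction gives $\|Q_t\|\le\max\{\|Q_0\|,r_{\max}/(1-\gamma)\}$.

**Definition 2** *Agent 1 is minimax in the limit with infinite exploration (MLIE) if, w.p.1, every triple is visited infinitely often and*

$$\operatorname{val}Q_t(s_{t+1})-\min_o\pi_t^TQ_t(s_{t+1},\cdot,o)\to0.\tag{5}$$

The $\epsilon$-minimax rule satisfies (5). It picks a uniform action with a probability that tends to zero, and otherwise follows a maximin strategy of $Q_t(s_{t+1})$.

**Definition 3** *The opponent is greedy in the limit if, w.p.1,*

$$\pi_t^TQ_t(s_{t+1})\sigma_t-\min_o\pi_t^TQ_t(s_{t+1},\cdot,o)\to0.$$

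*It is optimal in the limit if, w.p.1, $\max_aQ^*(s_{t+1},a,\cdot)\sigma_t-V^*(s_{t+1})\to0$.*

The greediness condition used in the proof in [Banerjee *et al.*2004] takes the minimum over $o$ separately for each action of the learner. It implies the one above.

**Definition 4** *Let $\beta_n(x)$ be the rate used at the $n$th visit to $x$. For $\eta\ge0$, the rates are $\eta$-regular if, w.p.1 and for each $x$, they are positive, eventually nonincreasing in $n$, and satisfy*

$$\limsup_n\left(\frac1{\beta_{n+1}(x)}-\frac1{\beta_n(x)}\right)\le\eta.$$

The polynomial rates $n^{-\omega}$ with $1/2<\omega<1$ are $0$-regular. The rates $1/(1+\eta(n-1))$ are $\eta$-regular. Among these, $\eta=1$ gives $1/n$, and $\eta=1-\gamma$ gives the rescaled linear rate of [Wainwright2019].

## 3 On-policy learning against an arbitrary opponent

### 3.1 Convergence of minimax-SARSA

For a sequence $\varphi=(\varphi_t)$, define its running average at $x$ by

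$$M_0[\varphi](x)=0,\qquad M_{t+1}[\varphi](x)=(1-\alpha_t(x))M_t[\varphi](x)+\alpha_t(x)\varphi_t.$$

This is linear in $\varphi$. We use two standard facts from stochastic approximation.

**Lemma 1** *Let $\varphi$ be uniformly bounded. The following hold w.p.1.*

1. *Every limit point of $M_t[\varphi](x)$ lies between $\liminf\varphi_t$ and $\limsup\varphi_t$.*
2. *If $\varphi_t$ is $\mathcal F_{t+1}$-measurable and $E[\varphi_t|\mathcal F_t]=0$, then $M_t[\varphi](x)\to0$.*

**Proof:** By (4), the total weight of the initial value and of any fixed initial segment of $\varphi$ tends to zero. This gives part 1, for any initial value. For part 2, the martingale $Z_t=\sum_{\tau<t}\alpha_\tau(x)\varphi_\tau$ has finite predictable quadratic variation, so it converges to some $Z_\infty$. The sequence $M_t[\varphi](x)+Z_\infty-Z_t$ obeys the averaging recursion with input $Z_\infty-Z_t\to0$. Now apply part 1. [Q.E.D.]

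Put

$$g_t=Q^*(x_{t+1})-V^*(s_{t+1}),\qquad \ell=\max_x\limsup_t\big(M_t[g](x)\big)^+.$$

Thus $g_t$ is the true advantage to the learner of the joint action played. The quantity $\ell$ is the largest average advantage that the opponent keeps conceding after some triple.

**Theorem 1** *Let agent 1 follow (3) with an MLIE scheme. Against every opponent, w.p.1:*

1. *$\liminf_t Q_t(x)\ge Q^*(x)$ for every $x$.*
2. *$\gamma\ell\le\limsup_t\|Q_t-Q^*\|\le\gamma\ell/(1-\gamma)$. Hence $Q_t\to Q^*$ if and only if $\ell=0$.*
3. *$Q_t\to Q^*$ if the opponent is greedy in the limit or optimal in the limit.*

**Proof:** Write

$$u_t=Q_t-Q^*,\qquad p_t=Q_t(x_{t+1})-V^*(s_{t+1}),\qquad\bar p_t=E[p_t|\mathcal F_t^+].$$

The target in (3) equals $Q^*(x_t)+\gamma p_t+\zeta_t$, where $\zeta_t=r_t+\gamma V^*(s_{t+1})-Q^*(x_t)$. By (1), $\zeta_t$ is a bounded martingale difference, and so is $p_t-\bar p_t$. Lemma 1 gives

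$$u_t=\gamma M_t[p]+o(1)=\gamma M_t[\bar p]+o(1).\tag{6}$$

By (5) and (2), whatever $\sigma_t$ is,

$$\bar p_t=\pi_t^TQ_t(s_{t+1})\sigma_t-V^*(s_{t+1})\ge\min_xu_t(x)-o(1).\tag{7}$$

The finite number $\underline u=\liminf_t\min_xu_t(x)$ therefore satisfies $\underline u\ge\gamma\underline u$. This proves part 1.

Let $U=\limsup_t\|u_t\|$. By part 1, $U=\max_x\limsup_tu_t(x)$. We have $p_t=g_t+u_t(x_{t+1})$, and all limit points of $u_t(x_{t+1})$ lie in $[0,U]$. So (6) and Lemma 1 give $\gamma\ell\le U\le\gamma\ell+\gamma U$, which is part 2.

For part 3 there are two cases.

**Case 1:** The opponent is greedy in the limit. Then $\bar p_t\le\operatorname{val}Q_t(s_{t+1})-V^*(s_{t+1})+o(1)\le\|u_t\|+o(1)$.

**Case 2:** The opponent is optimal in the limit. Then $\bar p_t\le\pi_t^TQ^*(s_{t+1})\sigma_t-V^*(s_{t+1})+\|u_t\|\le\|u_t\|+o(1)$.

In both cases (6) gives $U\le\gamma U$, so $U=0$. [Q.E.D.]

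The one-sided argument for part 1 is the one used for fictitious play in [Sayin and Cetiner2022, Lemma 9].

### 3.2 The payoff of minimax-SARSA

An opponent can keep the table inflated by making concessions, and an inflated table can lead the learner to bad actions. We now ask whether the opponent can profit from this. Let $G_t=\sum_{k\ge0}\gamma^kr_{t+k}$ be the realized return, and define the average surplus and the average error by

$$\mathrm{Sur}_T=\frac1T\sum_{t<T}\big(G_t-V^*(s_t)\big),\qquad \mathrm{Err}_T=\frac1T\sum_{t<T}|Q_t(x_t)-Q^*(x_t)|.$$

**Theorem 2** *Let agent 1 follow (3) with an MLIE scheme and $\eta$-regular rates. Against every opponent, w.p.1,*

$$\gamma\,\mathrm{Sur}_T\ge\Big(1-\frac\eta{1-\gamma}\Big)\mathrm{Err}_T-o(1).\tag{8}$$

*In particular, $\liminf_T\mathrm{Sur}_T\ge0$ if $\eta\le1-\gamma$. If $\eta=0$, then $\mathrm{Err}_T-\gamma\,\mathrm{Sur}_T\to0$.*

**Proof:** We sum the temporal differences $d_t=r_t+\gamma Q_t(x_{t+1})-Q_t(x_t)$ in two ways.

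First we sum along the trajectory. Since $r_t=G_t-\gamma G_{t+1}$ and $\|Q_{t+1}-Q_t\|\to0$,

$$\sum_{t<T}d_t=(1-\gamma)\sum_{t<T}\big(G_t-Q_t(x_t)\big)+o(T).$$

Moreover,

$$G_t-Q_t(x_t)=\gamma\big(G_{t+1}-V^*(s_{t+1})\big)+\zeta_t-u_t(x_t).$$

The strong law for bounded martingale differences gives $\sum_{t<T}\zeta_t=o(T)$, and Theorem 1 gives $u_t(x_t)=|u_t(x_t)|+o(1)$. Hence

$$\frac1T\sum_{t<T}d_t=(1-\gamma)(\gamma\,\mathrm{Sur}_T-\mathrm{Err}_T)+o(1).\tag{9}$$

Next we sum entry by entry. Fix $x$, let $N$ be its number of visits before $T$, and let $v_n$ be the value of $u(x)$ just before its $n$th update. Then

$$\sum_{t<T:\,x_t=x}d_t=\sum_{n=1}^N\frac{v_{n+1}-v_n}{\beta_n}=\frac{v_{N+1}}{\beta_N}-\frac{v_1}{\beta_1}-\sum_{n=2}^Nv_n\Big(\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big).$$

The $v_n$ are bounded, $\liminf v_n\ge0$, and $1/\beta_N=O(N)$. So the right side is at least $-\eta\sum_{n\le N}|v_n|-o(N)$. Summing over $x$ and comparing with (9) proves (8).

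If $\eta=0$, the increments of $1/\beta_n$ tend to zero and $1/\beta_N=o(N)$. The right side is then $o(N)$ in absolute value, and (9) gives the last claim. [Q.E.D.]

With polynomial rates, therefore, the opponent pays the learner $1/\gamma$ units of average surplus for each unit of average error that it induces. Regrouping errors by table entry is in the spirit of the regret analysis of Q-learning in [Jin *et al.*2018].

## 4 Minimax-SARSA in self-play

Now both agents follow (3), with tables $Q^1_t,Q^2_t$ and their own rates satisfying (4). Both tables are written in terms of agent 1's payoff. For agent 2, condition (5) reads $\max_aQ_t^2(s_{t+1},a,\cdot)\sigma_t-\operatorname{val}Q_t^2(s_{t+1})\to0$.

Neither agent is known in advance to be greedy or optimal in the limit. Each agent's mistakes can inflate the other's estimates, and a max-norm argument gives only the factor $2\gamma$. We use instead the fact that the entry read at time $t$ is the entry updated at time $t+1$. The following deterministic model isolates this fact.

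Fix $0\le\eta<1-\gamma$. Choose $c_*\ge2$ so large that

$$\gamma'=\gamma\,\frac{c_*+1}{c_*-1}<1-\eta,$$

and put $\theta=1-\eta-\gamma'>0$.

**Definition 5** *A system of $m$ cells consists, for $t\ge0$, of active sets $J_t\subseteq\{1,\dots,m\}$, shares $\lambda_t(j)\ge0$ with $\sum_{j\in J_t}\lambda_t(j)\le1$, and capacities $c_t(j)\ge c_*$ with*

$$0\le c_{t+1}(j)-c_t(j)\le\eta\,\mathbf 1\{j\in J_t\}.\tag{10}$$

*Write $w_t(j)=\mathbf 1\{j\in J_t\}/c_t(j)$ and $h(J)=\sum_{j\in J}h(j)$. A sequence of nonnegative vectors $h_t$ is an $\varepsilon$-subsolution if, for all $t$ and $j$,*

$$h_{t+1}(j)\le(1-w_t(j))h_t(j)+w_t(j)\big[\gamma\lambda_t(j)h_t(J_{t+1})+\varepsilon\big].\tag{11}$$

*It is an $\varepsilon$-solution if equality always holds.*

The point of the next lemma is that its constant does not depend on the ratios between capacities.

**Lemma 2** *There is a constant $K_m$, depending only on $m,\gamma,\eta,c_*$, such that in every system of $m$ cells and for every $\varepsilon>0$:*

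1. *Every $\varepsilon$-subsolution with $h_0=0$ satisfies $\|h_t\|\le K_m\varepsilon$ for all $t$.*
2. *If $\sum_tw_t(j)=\infty$ for all $j$, every $\varepsilon$-subsolution satisfies $\limsup_t\|h_t\|\le K_m\varepsilon$.*

**Proof:** The right side of (11) is monotone and linear in $(h_t,\varepsilon)$, so it suffices to treat $1$-solutions. We prove part 1 by induction on $m$, starting from the empty system with $K_0=1$. Let $K=K_{m-1}\ge1$. The induction hypothesis also applies on finite time intervals, since we may shift time and extend a subsolution by zero.

Put $\delta=1/(2mK)$ and $t_0=0$. Let $t_{n+1}$ be the first $t$ such that $\sum_{t_n\le\tau<t}w_\tau(j)\ge\delta$ for every $j$, or $\infty$ if there is none. Call $[t_n,t_{n+1}]$ an epoch. On this epoch write $h=f+z$, where $f$ is the $1$-solution with $f_{t_n}=0$ and $z$ is the $0$-solution with $z_{t_n}=h_{t_n}$.

**Step 1: $f$ is bounded on an epoch.** Let $t_n\le t<t_{n+1}$. Some cell $j$ has $\sum_{t_n\le\tau<t}w_\tau(j)<\delta$. Over the times $[t_n,t]$, let $F$ be the maximum of $f$ at $j$, and let $F'$ be its maximum at the other cells (zero if there are none).

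On those $m-1$ cells $f$ is a $(1+F)$-subsolution, so $F'\le K(1+F)$. Summing (11) at $j$ gives

$$F\le\delta\big(1+F+(m-1)F'\big)\le\delta mK(1+F)=\tfrac12(1+F).$$

Thus $F\le1$ and $\|f_t\|\le2K$. One further step raises the norm to at most $2mK+1$. Hence $\|f_t\|\le3mK$ on the whole epoch.

**Step 2: cells of nearly maximal capacity are bounded.** Define the linear functionals

$$\Phi_t(v)=\sum_jc_t(j)v(j),\qquad\Psi_t(v)=\Phi_t(v)-\gamma'v(J_t).$$

For $v\ge0$ we have $\Phi_t(v)/2\le\Psi_t(v)\le\Phi_t(v)$. For $j\in J_t$, (10) and (11) give

$$c_{t+1}(j)z_{t+1}(j)\le(c_t(j)-1+\eta)z_t(j)+(1+1/c_*)\gamma\lambda_t(j)z_t(J_{t+1}).$$

Inactive cells do not change, and $z_{t+1}\ge(1-1/c_*)z_t$. Summing over cells,

$$\Phi_{t+1}(z_{t+1})\le\Phi_t(z_t)-(1-\eta)z_t(J_t)+\gamma'z_{t+1}(J_{t+1}).$$

Equivalently, $\Psi_{t+1}(z_{t+1})\le\Psi_t(z_t)-\theta z_t(J_t)$.

Capacities are nondecreasing and $z_t(j)\ge z_{t_n}(j)\prod_{t_n\le\tau<t}(1-w_\tau(j))$. On a finite epoch, with $t$ ranging over $t_n\le t<t_{n+1}$, it follows that

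$$\begin{aligned}\sum_tz_t(J_t)&=\sum_j\sum_tc_t(j)w_t(j)z_t(j)\\&\ge\sum_jc_{t_n}(j)z_{t_n}(j)\Big(1-\prod_t(1-w_t(j))\Big)\ge(1-e^{-\delta})\Phi_{t_n}(z_{t_n}).\end{aligned}$$

So $\Psi_t(z_t)$ is nonincreasing, and a finite epoch multiplies it by at most $\rho=1-\theta(1-e^{-\delta})<1$.

Let $C_t=\max_jc_t(j)$. Step 1 gives $\Psi_t(f_t)\le3m^2KC_t$, and therefore

$$\Psi_{t_{n+1}}(h_{t_{n+1}})\le\rho\,\Psi_{t_n}(h_{t_n})+3m^2KC_{t_{n+1}}.$$

Since $h_0=0$ and $C_t$ is nondecreasing, $\Psi_{t_n}(h_{t_n})\le3m^2KC_{t_n}/(1-\rho)$. Using $h=f+z$ inside an epoch, finite or not, we obtain $\Psi_t(h_t)\le6m^2KC_t/(1-\rho)$ at every time. Consequently

$$h_t(j)\le H:=\frac{24m^2K}{1-\rho}\qquad\text{whenever }c_t(j)\ge C_t/2.\tag{12}$$

**Step 3: removing a cell of maximal capacity.** Choose $j_t$ with $c_t(j_t)=C_t$, keeping $j_{t+1}=j_t$ whenever possible. Capacities are at least 2 and grow by less than 1 per step. Hence (12) applies to both $j_t$ and $j_{t+1}$, at both times $t$ and $t+1$.

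Place the cells other than $j_t$ in $m-1$ slots. Cells keep their slots, except that when $j_{t+1}\ne j_t$, cell $j_t$ takes over at time $t+1$ the slot vacated by $j_{t+1}$. At each time a slot inherits the capacity, share and activity of its occupant. At a change of occupant,

$$c_t(j_{t+1})\le c_{t+1}(j_t)\le c_{t+1}(j_{t+1})\le c_t(j_{t+1})+\eta\,\mathbf 1\{j_{t+1}\in J_t\}.$$

The slots thus satisfy (10), and form a system of $m-1$ cells with active sets $\tilde J_t$.

Give the slot occupied by $j$ at time $t$ the value $\tilde h_t=(h_t(j)-H)^+$. We claim that $\tilde h$ is an $(mH+1)$-subsolution. A slot whose occupant changes has $\tilde h_{t+1}=0$, so (11) holds there. For the other slots, note that $h_t\le H$ at $j_t$ and $j_{t+1}$, while every other cell has the same slot at times $t$ and $t+1$. Therefore

$$h_t(J_{t+1})\le\tilde h_t(\tilde J_{t+1})+mH.$$

Substituting this in (11), subtracting $H$ and taking positive parts proves the claim. The induction hypothesis now gives part 1 with $K_m=H+K(mH+1)$.

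For part 2, split $h$ into the $1$-solution started at zero and the $0$-solution $z$ started at $h_0$. The first is bounded by $K_m$. All epochs are now finite, so the contraction in Step 2 gives $\|z_t\|\le\Psi_t(z_t)\to0$. [Q.E.D.]

**Theorem 3** *Let both agents follow (3) with MLIE schemes and arbitrary initial tables. Suppose that each agent's rates are $\eta$-regular for some $\eta<1-\gamma$. Then $Q^1_t\to Q^*$ and $Q_t^2\to Q^*$ w.p.1. If $\gamma<1/2$, the same conclusion holds under (4) alone.*

**Proof:** Let $M^i$ be the average formed with agent $i$'s rates. Put

$$u^1_t=Q^1_t-Q^*,\qquad p^1_t=Q^1_t(x_{t+1})-V^*(s_{t+1}),$$
$$u^2_t=Q^*-Q^2_t,\qquad p^2_t=V^*(s_{t+1})-Q^2_t(x_{t+1}),$$

and $\bar p^i_t=E[p^i_t|\mathcal F_t^+]$. Applying Theorem 1, (6) and (7) to each agent gives

$$u^i_t=\gamma M^i_t[p^i]+o(1),\qquad\liminf_t\min_xu^i_t(x)\ge0,\qquad\liminf_t\bar p^i_t\ge0.$$

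The two inputs add up to

$$D_t=p^1_t+p^2_t=u^1_t(x_{t+1})+u^2_t(x_{t+1}).$$

Define the $\mathcal F_t^+$-measurable shares

$$\lambda^i_t=\frac{(\bar p^i_t)^+}{(\bar p^1_t)^++(\bar p^2_t)^+},$$

with $\lambda_t^i=1/2$ if the denominator vanishes. Then

$$E[p^i_t-\lambda^i_tD_t\,|\,\mathcal F_t^+]=-(\bar p^i_t)^-+\lambda^i_t\big((\bar p^1_t)^-+(\bar p^2_t)^-\big)\to0.$$

Also $D_t^+-D_t\to0$. By both parts of Lemma 1,

$$u^i_t(x)=h_t(i,x)+o(1),\qquad\text{where }h_t(i,x)=\gamma M^i_t[\lambda^iD^+](x)\ge0.\tag{13}$$

With $U^i=\limsup_t\|u^i_t\|$, this gives $U^i\le\gamma(U^1+U^2)$, which settles the case $\gamma<1/2$.

For general $\gamma$, fix a sample path on which the preceding statements and Definition 4 hold. Increase $\eta$ slightly, keeping it below $1-\gamma$. Take the $m=2|X|$ pairs $(i,x)$ as cells, with $J_t=\{(1,x_t),(2,x_t)\}$ and shares $\lambda_t^i$. Let $c_t(i,x)$ be the reciprocal of the rate that agent $i$ uses at the first visit to $x$ at or after time $t$. Then $w_t(i,x)=\alpha^i_t(x)$.

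The capacities tend to infinity by (4), and regularity gives (10) for all large $t$. From some time on we therefore have a system as in Definition 5. By (13), $D_t^+\le h_t(J_{t+1})+o(1)$. So for every $\varepsilon>0$, the sequence $h$ is eventually an $\varepsilon$-subsolution. Lemma 2 gives $\limsup_t\|h_t\|\le K_m\varepsilon$. Since $\varepsilon$ is arbitrary, $h_t\to0$, and (13) completes the proof. [Q.E.D.]

For example, one agent may use $n^{-0.6}$ and the other $n^{-0.9}$, for any $\gamma<1$. By the MLIE conditions, both agents are then also optimal in the limit.

## 5 Counterexamples in competitive domains

### 5.1 Exploiting rates that decay too fast

We show that the bound $\eta\le1-\gamma$ in Theorem 2 is exact.

**Theorem 4** *Let $\gamma\in(0,1)$, $\eta>1-\gamma$ and $\delta>0$. There is a deterministic game with $V^*\equiv0$ and all rewards at least $-1$, and an opponent, with the following property. Let agent 1 use $Q_0=0$, the rates $\beta_n=1/(1+\eta(n-1))$, and the $\epsilon$-minimax rule with any deterministic nonincreasing exploration probabilities $\epsilon_t\to0$ such that $\sum_t\epsilon_t=\infty$. Then w.p.1 every triple is visited infinitely often, and*

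$$\limsup_T\frac1T\sum_{t<T}r_t\le-1+\delta.$$

*Equivalently, $\limsup_T\mathrm{Sur}_T\le-(1-\delta)/(1-\gamma)$.*

**Proof:** Put $\kappa=(1-\gamma)/\eta<1$ and fix a positive integer $k$ with $k\kappa<k-1$. For an integer $b\ge2$, to be chosen large, set

$$\mu=\gamma\big(1-e^{-1/(1+2\eta)}\big),\qquad B=\frac{2b^{k\kappa}}{\mu(1-\gamma)}.$$

Let $L$ be the least positive integer with $\gamma^LB/(1-\gamma)\le1/2$.

**The domain.** There are $k$ rooms and a corridor of $L$ states. Play starts in a room. In each room the outcomes are:

| | charge | gift |
|---|---|---|
| accept | reward $-1$, stay | reward $B$, enter corridor |
| refuse | reward $0$, enter corridor | reward $B$, enter corridor |

The corridor is traversed in $L$ steps with reward zero. Its only choice is at its last state, where the opponent selects the next room. Always refusing makes all rewards nonnegative, and always charging makes them nonpositive. So $V^*\equiv0$.

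**The table.** All entries stay in $[-1/(1-\gamma),B/(1-\gamma)]$. By backward induction along the corridor, entries at its first state have absolute value at most $\gamma^LB/(1-\gamma)\le1/2$. Hence the entry for a refused charge is at most $1/2$. Since $\beta_1=1$, each gift entry is within $1/2$ of $B$ once it has been updated.

The entry $q$ for an accepted charge has as its target $-1$ plus $\gamma$ times an entry of the same room. By induction, $q\le\gamma B<B-1/2$. So once both gift entries of a room have been updated, they exceed both charge entries. From then on the learner accepts whenever $q>1/2$, unless it explores.

**The opponent.** It first gives gifts until both gift entries of every room have been updated. It then plays phases $n=k,k+1,\dots$, holding phase $n$ in room $n\bmod k$.

Number the accepted charges in each room from the beginning of the game. During phase $n$ the opponent always charges, except that it follows the $j$th accepted charge with a gift if $j\le2b^{n-k}$ or $j=b^n$. The gift after $j=b^n$ ends the phase.

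Because $\epsilon_t$ is nonincreasing and not summable, its sum diverges over every set of times of positive lower density. By the conditional Borel–Cantelli lemma, w.p.1:

(∗) If the opponent plays a given action in a given room on a set of times of positive lower density, then that action meets both actions of the learner infinitely often.

In particular, the initial stage and every phase end in finite time.

**The learner keeps accepting.** Fix a room, and let $y_j\ge0$ be the value of $q+1/(1-\gamma)$ after its $j$th update. The condition $q>1/2$ becomes $y>y_*:=1/2+1/(1-\gamma)$. In these units, the target of update $j$ is

- at least $\max\{\gamma B,\gamma y_{j-1}\}$ if a gift follows;
- equal to $\gamma y_{j-1}$ if an accepted charge follows;
- nonnegative if a refused charge follows.

Consider a phase $n\ge2k$ in this room, and put $N=b^{n-k}$. The phase consists of the updates $N<j\le b^kN$. Those with $j\le2N$ are followed by gifts, and their rates sum to at least $1/(1+2\eta)$. Hence $y_{2N}\ge\mu B$.

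Let $\xi_j$ indicate that the learner explores at the step after the $j$th accepted charge. The action at that step is chosen before update $j$. So whenever $y_{j-1}>y_*$,

$$y_j\ge\big(1-\beta_j(1-\gamma+\gamma\xi_j)\big)y_{j-1}.\tag{14}$$

Over the range $2N<j\le b^kN$, as $n\to\infty$, we have w.p.1

$$\sum\beta_j\le\frac{k\log b}\eta+o(1),\qquad\sum\beta_j^2\to0,\qquad\sum\beta_j\xi_j\to0.$$

For the last limit, the conditional means $\bar\xi_j$ tend to zero and the martingale $\sum_j\beta_j(\xi_j-\bar\xi_j)$ converges.

The product of the factors in (14) over this range is thus at least $b^{-k\kappa}(1-o(1))$. Since $\mu Bb^{-k\kappa}=2/(1-\gamma)>y_*$, induction on $j$ gives $y_j>y_*$ for $2N\le j\le b^kN$ when $n$ is large. The updates $b^kN<j\le2b^kN$, which open the next phase in this room, have targets at least $\gamma B>y_*$ and preserve the inequality.

Hence $y_j>y_*$ for all large $j$, in every room. Eventually the learner refuses only when exploring, so there are $o(T)$ refusals before time $T$.

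**The payoff.** Let $T$ lie in phase $n>k$. Then $T\ge b^{n-1}$, and the number of gifts so far is at most

$$\sum_{l=k}^n(2b^{l-k}+1)+O(1)\le4b^{n-k}+n+O(1)\le4b^{1-k}T+o(T).$$

Each gift or refused charge accounts for at most $L+1$ steps and reward at most $B$. Every other step has reward $-1$. Therefore

$$\limsup_T\frac1T\sum_{t<T}r_t\le-1+4(B+L+1)b^{1-k}.$$

Since $B=O(b^{k\kappa})$, $L=O(\log b)$ and $k\kappa<k-1$, the last term is below $\delta$ for large $b$.

**Infinite exploration.** Fix such a $b$. Up to a time $T$ in phase $n$ there are at most $kb^n$ accepted charges, $O(b^n)$ gifts and $o(T)$ refusals. So $T=O(b^n)$. For large $n$, each of the preceding $k$ phases contains at least $b^{n-2k}$ charges and at least $b^{n-2k}$ gifts. Thus (∗) applies to both opponent actions in every room. The corridor triples are visited infinitely often because the phases cycle through the rooms. [Q.E.D.]

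Minimax-Q with the same rates cannot be exploited in this way, since under infinite exploration its table converges against every opponent. The threshold comes from the on-policy update.

### 5.2 Self-play with irregular rates

For $\gamma\ge1/2$, condition (4) and MLIE alone do not give the conclusion of Theorem 3. Consider the one-state game with reward matrix $R$, and two further tables:

$$R=Q^*=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\bar Q^1=\begin{pmatrix}2&0\\1&0\end{pmatrix},\qquad\bar Q^2=\begin{pmatrix}0&0\\-1&-2\end{pmatrix}.$$

Both agents play action 1 at even times and action 2 at odd times, each deviating independently with probability $(t+2)^{-1/2}$. Every entry is then visited infinitely often at both parities.

Each agent uses the rate $1/n$ for its $n$th update of an entry. It prescribes in advance the parity of the time of that update, and uses rate zero while waiting. Agent 1 places at odd times a limiting fraction $1/(2\gamma)$ of its updates of each entry other than $(1,2)$, and none of its updates of $(1,2)$. Agent 2 does the same with the parities exchanged. Condition (4) holds.

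Each entry is the arithmetic mean of its targets. By the martingale strong law, the mean of $R(x)+\gamma\bar Q^i(x_{t+1})$ over agent $i$'s updates of $x$ tends to $\bar Q^i(x)$. Hence $\limsup\|Q_t^i-\bar Q^i\|\le\gamma\limsup\|Q_t^i-\bar Q^i\|$, and so $Q^i_t\to\bar Q^i\ne Q^*$.

Every row strategy is optimal in $\bar Q^1$, and every column strategy is optimal in $\bar Q^2$. Both agents are therefore MLIE in the sense of Definition 2.

## 6 Conclusion and future work

Minimax-SARSA does not need a greedy opponent. Its table converges exactly when the opponent's average concessions vanish. With $\eta$-regular rates and $\eta<1-\gamma$, it secures the minimax value against every opponent and converges against every other learner of the same kind. The payoff guarantee extends to $\eta=1-\gamma$ and fails beyond it.

Our results are asymptotic, and they retain the lookup tables and infinite exploration of [Banerjee *et al.*2004]. We have not determined whether self-play can fail for $\eta$-regular rates with $\eta\ge1-\gamma$. Finite-time bounds for self-play also remain open.
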